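\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\supp}{supp}

\title{The length of rational factorizations of completely positive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{15A23, 15B48, 90C25}
\keywords{completely positive matrix, rational cp-factorization, cp-rank}

\begin{document}

\begin{abstract}
It is shown that, for all large $n$, the interior of the cone of completely
positive $n\times n$ matrices contains an integral matrix of cp-rank $n$ whose
rational cp-factorizations all have at least $n^2/2-O(n\log n)$ terms. This is
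asymptotically the largest possible gap. The same holds with $\Q$ replaced by
any subfield of $\R$ which misses a real algebraic number.
\end{abstract}

\maketitle

\section{Introduction}

A rational cp-factorization is a proof of complete positivity which can be
checked in exact arithmetic. In response to a question of Berman, D\"ur, and
Shaked-Monderer \cite{BDS}, Dutour Sikiri\'c, Sch\"urmann, and Vallentin
\cite{DSV} showed that such a proof exists for all rational interior points of
the completely positive cone. Their argument ends with Carath\'eodory's theorem
and gives up to $\binom{n+1}{2}$ terms, however short the real factorizations
may be. This suggests the question: \textit{If a rational interior point has a
short real cp-factorization, does it have a short rational one?}

Let $K$ be a subfield of $\R$. By a \emph{cp-factorization over $K$} of
\emph{length} $r$ we mean an expression
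\[
A=\sum_{i=1}^r\alpha_i x_ix_i\tr,\qquad \alpha_i\in K_{>0},\quad
x_i\in K^n_{\ge0}\setminus\{0\}.
\]
We write $\cpr_K(A)$ for the least possible length. The matrices having a
cp-factorization over $\R$ form the cone $\CP_n$. The number $\cpr_\R(A)$ is the
\emph{cp-rank} and $\cpr_\Q(A)$ is the \emph{rational cp-rank}, see
\cite{BSM,LS}. Interior points of $\CP_n$ are nonsingular, so by \cite{DSV}
the rational ones satisfy
\begin{equation}\label{eq:range}
n\le\cpr_\R(A)\le\cpr_K(A)\le\cpr_\Q(A)\le\binom{n+1}{2}.
\end{equation}
We show that one matrix can stretch over almost this entire range.

\begin{theorem}\label{thm:main}
Let $F\subseteq\R$ be a number field with $F\neq\Q$. There is a constant $C$
such that, for every sufficiently large $n$, the interior of $\CP_n$ contains
an integral matrix $A$ of cp-rank $n$ with the following property. Every real
cp-factorization of $A$ of length less than
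\[
\frac{n^2}{2}-Cn\log n
\]
uses a vector having two positive coordinates whose ratio generates $F$.
\end{theorem}

\begin{corollary}
Let $K$ be a subfield of $\R$. If $K$ contains all real algebraic numbers, then
$\cpr_K(A)=\cpr_\R(A)$ for all rational $A\in\CP_n$. Otherwise, and in
particular for $K=\Q$, the maximum of $\cpr_K(A)/\cpr_\R(A)$ over the rational
interior points of $\CP_n$ equals $n/2+O_K(\log n)$.
\end{corollary}

The first assertion is Tarski's transfer principle. The second follows from
\eqref{eq:range} and Theorem~\ref{thm:main}, applied to some $F\not\subseteq K$.

We know of no earlier example in the literature of an interior point whose
rational and real cp-ranks differ. The closest results concern the nonnegative
rank. There Cohen and Rothblum \cite{CR} asked whether the field matters, and
Chistikov et al.\ \cite{CKMSW} and Shitov \cite{Sh1} showed that it does.
Shitov's example has real nonnegative rank at most $19$ and rational
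nonnegative rank at least $20$. His universality theorem \cite{Sh2} separates
any two fields of real algebraic numbers. For nonnegative tensors see Wang and
Yuan \cite{WY}.

The largest real cp-rank in order $n$ is asymptotic to $n^2/2$ by Bomze,
Schachinger, and Ullrich \cite{BSU}, and Lavi \cite{Lavi} reduced the error term
to $O(n)$. Thus, asking for rationality can turn the smallest cp-rank of an
interior point into asymptotically the largest cp-rank there is. We do not know
whether the factor $\log n$ in Theorem~\ref{thm:main} is needed.

\section{Proof of Theorem~\ref{thm:main}}

We construct $A$ from about $n$ vectors, together with about $n^2/2$ disjoint
cones. For each cone there will be a quadratic form, orthogonal to $A$, which is
positive on the rest of the orthant except on the rays of our vectors. So a
factorization using any other ray has to visit every cone. This adapts the use
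of copositive matrices with finitely many zero rays in \cite{BSU}, which by
itself only applies to boundary points. We also borrow the quadratic forms of
Motzkin and Straus \cite{MS} and of Hildebrand \cite{H}, and ternary perfect
hash codes, see \cite{KM}.

Vectors are indexed by finite sets and are extended by zeros when the index set
grows. We identify symmetric matrices with quadratic forms and write
$Z[x]=x\tr Zx$, $Z(x,y)=x\tr Zy$, and $\langle Z,A\rangle=\sum Z_{ij}A_{ij}$.
``Positive definite on $S$'' refers to the principal submatrix indexed by $S$.
A matrix $T$ is \emph{copositive} if $T[x]\ge0$ for all $x\ge0$. The following
two standard facts are used throughout.

\begin{lemma}\label{lem:facts}
A matrix $A\in\CP_n$ is an interior point if and only if $T=0$ is the only
copositive matrix with $\langle T,A\rangle=0$. If $T$ is copositive, $b\ge0$,
and $T[b]=0$, then $Tb\ge0$, the vector $Tb$ vanishes on $\supp b$, and $T$ is
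positive semidefinite on $\supp b$.
\end{lemma}

In particular, if $T$ is copositive and $T_{ii}=0$, then row $i$ of $T$ is
nonnegative.

Call a nonzero vector $b\ge0$ a \emph{strict zero} of $Z$ if $Z$ is positive
semidefinite on $\supp b$ with kernel $\R b$, and $(Zb)_i>0$ for
$i\notin\supp b$. Let $\cB$ be a finite set of nonzero nonnegative vectors, and
let $\Omega$ be a closed, not necessarily convex, cone in the nonnegative
orthant. We say that $Z$ \emph{isolates $\cB$ in $\Omega$} if all $b\in\cB$ are
strict zeros of $Z$, and $Z[x]>0$ for all $x\in\Omega$ which are not multiples
of an element of $\cB$. All our forms come from the following version of the
usual penalty argument.

\begin{lemma}\label{lem:penalty}
Let $P$ be copositive with $P[b]=0$ for all $b\in\cB$, and let $Z$ be symmetric.
Assume:
\begin{enumerate}
\item[(a)] $Z[x]>0$ if $x\in\Omega$, $P[x]=0$, and $x$ is not a multiple of an
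element of $\cB$.
\item[(b)] $Z[v]>0$ if $b\in\cB$, $v\in\R^{\supp b}\setminus\R b$, and $P[v]=0$.
\item[(c)] If $b\in\cB$ and $i\notin\supp b$, then either $(Pb)_i>0$, or
$(Zb)_i>0$ and $P_{ij}=0$ for all $j\in\supp b$.
\end{enumerate}
Let $Z_\eps\to Z$ and $b_\eps\to b$ as $\eps\downarrow0$, with
$\supp b_\eps=\supp b$. Put $W_\eps=P/\eps+Z_\eps$, and assume that
$W_\eps b_\eps$ vanishes on $\supp b$ for all $b\in\cB$. Then $W_\eps$ isolates
$\{b_\eps:b\in\cB\}$ in $\Omega$ for all small $\eps>0$.
\end{lemma}

\begin{proof}
Fix $b\in\cB$, put $S=\supp b$, and fix $i_0\in S$. Consider vectors $v$ with
$v_{i_0}=0$ whose part $v'$ outside $S$ is nonnegative. The matrix $P$ is
positive semidefinite on $S$. So by (b), for large $\Lambda$, the form
$\Lambda P+Z$ is positive definite on the vectors $v$ with $v'=0$. By (c), for
large $\Lambda$, the vector $\Lambda Pb+2Zb$ is positive outside $S$. We have
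$P[b/2+v]=P(b,v')+P[v]$. Hence there are $c,\delta>0$ such that $\|v\|\le\delta$
implies $b/2+v\ge0$ and
\[
\Lambda P[b/2+v]+2Z(b,v')+Z[v]\ge 2c(\|v'\|+\|v\|^2).
\]
For small $\eps$, condition (c) gives $2Pb_\eps\ge Pb$ outside $S$. Therefore
\begin{align*}
W_\eps[b_\eps+v]&=2W_\eps(b_\eps,v')+W_\eps[v]\\
&\ge\eps^{-1}P[b/2+v]+2Z_\eps(b_\eps,v')+Z_\eps[v]\ge c(\|v'\|+\|v\|^2).
\end{align*}
So $b_\eps$ is a strict zero. Also, apart from the ray of $b_\eps$, the form
$W_\eps$ is positive on a conic neighborhood of $b$ in the orthant which does
not depend on $\eps$.

The unit vectors in $\Omega$ outside these open neighborhoods form a compact
set. By (a), the form $\Lambda'P+Z$ is positive on it for some $\Lambda'$. Hence
so is $W_\eps$ for small $\eps$.
\end{proof}

Unless stated otherwise we take $Z_\eps=Z$ and $b_\eps=b$.

Fix a set $Y$ with $m\ge3$ elements. For an index set $X\supseteq Y$ and a
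two-element subset $\pi=\{a,a'\}$ of $Y$, put
\[
U_\pi=\Big\{x\in\R^X_{\ge0}:3\min(x_a,x_{a'})>\sum_{i\in Y}x_i\Big\},\qquad
\Omega_\pi=\R^X_{\ge0}\setminus U_\pi.
\]
The cones $U_\pi$ are pairwise disjoint, and membership in them depends only on
the coordinates in $Y$. A \emph{system} consists of
\begin{itemize}
\item a finite set $X\supseteq Y$,
\item a finite set $\cB\subseteq\R^X_{\ge0}$ of \emph{columns} $b$, such that
the matrices $bb\tr$ are linearly independent,
\item for each $\pi$, a form $Z_\pi$ which isolates $\cB$ in $\Omega_\pi$, has
positive diagonal, and is positive definite on $Y$.
\end{itemize}
The \emph{matrix} of the system is $A=\sum_{b\in\cB}bb\tr$.

\begin{lemma}\label{lem:short}
Every cp-factorization of the matrix of a system of length less than
$\binom m2$ uses a positive multiple of each column.
\end{lemma}

\begin{proof}
Some $U_\pi$ contains none of the vectors $x_i$ of the factorization. Since
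$0=\langle Z_\pi,A\rangle=\sum\alpha_iZ_\pi[x_i]$, every $x_i$ is a multiple of
a column. By linear independence all columns occur.
\end{proof}

The main difficulty is to make $A$ an interior point. As an intermediate goal,
call a system \emph{saturated} if every copositive $T$ with
$\langle T,A\rangle=0$ has zero diagonal. The next lemma imposes a linear
equation on all such $T$. We refer to it as \emph{adding the link
$(p,p',\theta)$}.

\begin{lemma}\label{lem:link}
Consider a system with matrix $A$, nonzero vectors $p,p'\in\Q^X_{\ge0}$, and
$\theta>0$. Suppose that every $Z_\pi$ is positive definite on $\supp p$ and on
$\supp p'$, and satisfies $Z_\pi[p']=\theta^2Z_\pi[p]$. Then one can add three
coordinates and four columns, and extend the forms $Z_\pi$, to get a system
whose matrix $A'$ has the following properties.
\begin{enumerate}
\item[(i)] The matrix $A'-A-\frac14(\theta pp\tr+\theta^{-1}p'{p'}\tr)$ is
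rational.
\item[(ii)] Two positive coordinates of one column have a ratio generating
$\Q(\theta)$.
\item[(iii)] Let $T$ be copositive with $\langle T,A'\rangle=0$. Then
$T[p']=\theta^2T[p]$, and $T$ is positive semidefinite on $\supp p$. If the
diagonal of $T$ vanishes on $\supp p$, then it vanishes on the new coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_1,s_2,s_3$ be the new coordinates, with unit vectors $q_1,q_2,q_3$. Put
$q_0=p$, $q_4=p'$, and $\theta_k=1+k(\theta-1)/4$. The new columns are
\[
c_k=\sqrt{\theta_{k-1}\theta_k}\,
\Big(\frac{q_{k-1}}{\theta_{k-1}}+\frac{q_k}{\theta_k}\Big),\qquad k=1,\dots,4.
\]
Each $c_kc_k\tr$ has a nonzero entry to which no other column contributes, so
linear independence is preserved. In $\sum c_kc_k\tr$ the mixed terms have
coefficient $1$, and the terms $q_kq_k\tr$ have coefficients
$(3+\theta)/4,\,2,\,2,\,2,\,(3+\theta^{-1})/4$. This gives (i). The coordinates
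of $c_2$ have ratio $(2+2\theta)/(3+\theta)$, which gives (ii). In (iii) we have
$T(c_k,q_{k-1})=T(c_k,q_k)=0$, and so $T[q_k]=\theta_k^2T[p]$. As $T$ is positive
semidefinite on $\supp c_1$, all of (iii) follows.

To extend $Z=Z_\pi$, write $t_k=\theta_ks_k$ and apply Lemma~\ref{lem:penalty} to
\begin{align*}
P&=s_1\sum_{i\notin\supp p}x_i+s_2\sum_{i}x_i+s_3\sum_{i\notin\supp p'}x_i+s_1s_3,\\
Z'&=Z[x]-2t_1Z(p,x)-2t_3Z(p'/\theta,x)
+Z[p]\,(t_1^2+t_2^2+t_3^2-2t_1t_2-2t_2t_3),
\end{align*}
where $x\in\R^X$. A nonnegative zero of $P$ is supported in $X$, where $Z'=Z$, or
in one of the sets $\supp c_k$. On these sets $Z'$ equals, respectively,
\[
Z[x-t_1p],\quad Z[p](t_1-t_2)^2,\quad Z[p](t_2-t_3)^2,\quad Z[x-t_3p'/\theta].
\]
These forms are positive semidefinite with kernel $\R c_k$. So (a) and (b) hold,
and $Z'c_k$ vanishes on $\supp c_k$. The vector $Pc_k$ is positive outside
$\supp c_k$. For an old column $b$, the vector $Pb$ is positive on the new
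coordinates, because $\supp b$ is contained neither in $\supp p$ nor in
$\supp p'$. Since $P$ vanishes on $X\times X$, condition (c) holds.
\end{proof}

Taking $p'=p$ and $s_2=s_3=0$ in this proof, we record for later use: if $p\ge0$
is a nonzero rational vector, all $Z_\pi$ are positive definite on $\supp p$, and
$\mu$ is large, then
\begin{equation}\label{eq:border}
Z_\pi[x-sp]+\mu s\sum_{i\notin\supp p}x_i>0
\quad\text{for } x\in\Omega_\pi,\ s>0,\ x\neq sp.
\end{equation}

\begin{lemma}\label{lem:base}
There is a saturated system with rational matrix and with $m+O(\log m)$
coordinates and columns. It has a coordinate $o\notin Y$ such that $Z_\pi[e_o]$
does not depend on $\pi$.
\end{lemma}

\begin{proof}
Put $Y^*=Y\cup\{*\}$ and $d=\lceil12\log(m+1)\rceil$. Assign to each $a\in Y^*$
a word $(a_1,\dots,a_d)\in\{1,2,3\}^d$ so that any three of the words take three
different values at some position. A random assignment works with positive
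probability, since $(m+1)^3(7/9)^d<1$.

Let $X$ consist of $Y^*$, an element $o$, and all pairs $(l,k)$ with
$1\le l\le d$ and $1\le k\le3$. Give the pairs weight $h_i=m$ and all other
elements weight $h_i=1$. Declare $(l,k)$ to be in \emph{conflict} with $(l,k')$
for $k'\ne k$, and with all $a\in Y^*$ having $a_l=k$.

A conflict-free set which misses a position $l$ has weight at most $dm+2$. One
which uses all positions contains at most two elements of $Y^*$. So the maximum
weight of a conflict-free set is $h=dm+3$, and each maximum set contains exactly
two elements of $Y^*$. Every two-element subset $\rho$ of $Y^*$ lies in a maximum
set. Fix one, with characteristic vector $u_\rho$. Call a conflict-free set
\emph{light} if its weight is less than $h$.

\smallskip

First we construct a system. By the Cauchy--Schwarz inequality, the form
\[
Q[x]=\sum_i h_ix_i^2-\frac1h\Big(\sum_ih_ix_i\Big)^2
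\]
is positive definite on light sets. On a maximum set it is positive
semidefinite, with kernel spanned by the characteristic vector. Every element
outside a maximum set is in conflict with an element inside. Apply
Lemma~\ref{lem:penalty} to $Q$, with the sum of the $x_ix_j$ over all conflicts
as $P$. We get a rational copositive form $Z_0$ which isolates the
characteristic vectors of the maximum sets in $\R^X_{\ge0}$, and which agrees
with $Q$ on conflict-free sets.

Our columns are $b_a=u_{\{a,*\}}$ for $a\in Y$. They are linearly independent.
Put
\[
E[x]=\sum_{a\in Y}\ \sum_{i\notin\supp b_a}x_ax_i,\qquad
H=\sum_{\rho\subseteq Y}u_\rho u_\rho\tr .
\]
Fix an integer $\mu>\langle E,H\rangle$, and for $\pi=\{a,a'\}$ define
\[
Z_\pi[x]=Z_0[x]+\eps\,(E[x]-\mu x_ax_{a'}).
\]
The perturbation vanishes identically on the support of each column. It is
positive at every other characteristic vector $u\in\Omega_\pi$ of a maximum set,
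because there $E[u]>0$ and $u_au_{a'}=0$. By Lemma~\ref{lem:penalty} with
$P=Z_0$, we get a system for small rational $\eps>0$. For small $\eps$, every
$Z_\pi$ is also positive definite on light sets, and has negative entries at all
pairs $i\ne j$ not in conflict. By the choice of $\mu$,
\begin{equation}\label{eq:negative}
\langle Z_\pi,H\rangle<0.
\end{equation}
The entries of $Z_\pi$ outside $Y\times Y$ do not depend on $\pi$. Neither does
$Z_\pi[\one_Y]$, where $\one_Y$ is the characteristic vector of $Y$.

\smallskip

Now we saturate the system. The matrix
\[
H_1=H-\one_Y\one_Y\tr-\frac{m-2}{2}\sum_{a\in Y}(e_ab_a\tr+b_ae_a\tr)
\]
vanishes on $Y\times Y$ and at all conflicts. Split each of its rows $z\notin Y$
according to the signs of the entries and according to the four classes
$Y^*\cup\{o\}$ and $\{(l,k):1\le l\le d\}$, $k=1,2,3$. This writes $H_1$ as a
linear combination of the matrices $e_ze_z\tr$ with $z\notin Y$, and of $O(d)$
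matrices $ve_z\tr+e_zv\tr$. Here $v\ge0$ is rational and nonzero,
$z\notin Y\cup\supp v$, and $\supp v\cup\{z\}$ is light.

List these pairs $(v,e_z)$, together with the pairs
\[
(e_o,\one_Y),\quad(\one_Y,e_o),\qquad\text{and}\qquad
(e_o,e_z),\quad(e_z,e_o)\quad\text{for } z\notin Y\cup\{o\}.
\]
For each listed pair $(v,w)$, the number $c=-2Z_\pi(v,w)/Z_\pi[w]$ is positive,
rational, and independent of $\pi$, and $Z_\pi[v+cw]=Z_\pi[v]$. Add all the
$O(d)$ links $(v,v+cw,1)$. The matrix of the system stays rational.

Let $T$ be copositive and orthogonal to this matrix. The links give
\[
T(v,w)/Z_\pi(v,w)=T[w]/Z_\pi[w]
\]
for all listed pairs. Since the pairs involving $e_o$ were listed in both orders,
all these ratios equal $\lambda=T[e_o]/Z_\pi[e_o]\ge0$. Moreover,
$T(e_a,b_a)=Z_\pi(e_a,b_a)=0$ for $a\in Y$. Hence
\[
0\le\langle T,H\rangle=\lambda\langle Z_\pi,H\rangle,
\]
and \eqref{eq:negative} forces $\lambda=0$. So $T_{zz}=0$ for
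$z\in X\setminus Y$, and these rows of $T$ are nonnegative. Then $T(e_a,b_a)=0$
gives $T_{aa}=0$ for $a\in Y$. Lemma~\ref{lem:link}(iii) takes care of the
coordinates of the links.
\end{proof}

To bring in the field $F$ we need links whose irrational contributions cancel.

\begin{lemma}\label{lem:field}
There are a positive definite matrix $Z_F$ and finitely many triples
$(p_j,p_j',\theta_j)$, with $\theta_j>0$ and with rational, entrywise positive
vectors $p_j,p_j'$, such that:
\begin{enumerate}
\item[(i)] $Z_F[p_j']=\theta_j^2Z_F[p_j]$ for all $j$, and some $\theta_j$
generates $F$.
\item[(ii)] $\sum_j(\theta_jp_jp_j\tr+\theta_j^{-1}p_j'{p_j'}\tr)$ is rational.
\item[(iii)] If $T$ is positive semidefinite, $T[p_j']=\theta_j^2T[p_j]$ for all
$j$, and $T[p_j]=0$ whenever $Z_F[p_j]=1$, then $T=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D\ge2$ be the degree of $F$. Adding a large integer to a primitive element,
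we find $\vartheta>0$ in $F$ with $F=\Q(\vartheta^2)$. We claim that there are
finitely many pairs $(\gamma_j,\theta_j)$ of positive elements of $F$, including
$(\vartheta^{2k},\vartheta)$ for $0\le k\le D-2$, such that
\begin{equation}\label{eq:tensor}
\sum_j\big(\theta_j\otimes\gamma_j+\theta_j^{-1}\otimes\theta_j^2\gamma_j\big)
\in1\otimes F\subseteq F\otimes_\Q F.
\end{equation}

View $F\otimes_\Q F$ as an $F$-vector space through the second factor. Let $I$ be
the kernel of the multiplication map to $F$, and put
\[
\Delta(\theta)=\theta\otimes\theta^{-1}+\theta^{-1}\otimes\theta-2\in I.
\]
Modulo $1\otimes F$, the $j$th summand in \eqref{eq:tensor} is
$\theta_j\gamma_j\Delta(\theta_j)$. So it suffices to write every element of $I$
as a combination of elements $\Delta(\theta)$, $\theta\in F_{>0}$, with
coefficients in $F_{>0}$.

Write $F\otimes_\Q\R=\R\times J$. The first factor belongs to the given embedding
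of $F$, and $J$ is a product of copies of $\R$ and $\mathbb C$ belonging to the
other embeddings $\iota$. Then $I\otimes_F\R=J$, and $\Delta(\theta)$ has
components $z+z^{-1}-2$ with $z=\iota(\theta)/\theta$. Since $F$ is dense in
$\R\times J$, the $\Delta(\theta)$ approximate every point of $J$ whose real
components avoid $(-4,0)$. Every point of $J$ has a positive multiple of this
kind. So the convex cone generated by the $\Delta(\theta)$ is dense in $J$, and
therefore equals $J$. By Carath\'eodory's theorem, an element of $I$ is a positive
combination of linearly independent elements $\Delta(\theta)$. The coefficients
then lie in $F$. This proves the claim.

\smallskip

Choose a $\Q$-basis $\zeta_1,\dots,\zeta_D>0$ of $F$ in which all $\gamma_j$ and
$\theta_j^2\gamma_j$ have nonnegative coordinates. It exists because finitely
many points of the half-space $\R_{>0}\times J$ lie in the interior of a
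simplicial cone with generators in that half-space, and the generators can be
perturbed into $F$.

On $(\R^4)^D$ put $Z_F=\bigoplus_i\zeta_iI_4$. Let $\Gamma$ be the group of signed
permutation matrices which preserve each of the $D$ blocks. For
$\gamma=\sum r_i\zeta_i\in F$ put $M(\gamma)=\frac{|\Gamma|}{4}\bigoplus_ir_iI_4$.
If all $r_i\ge0$, Lagrange's four-square theorem gives a rational vector
$p(\gamma)$ whose $i$th block has squared length $r_i$. Then
\[
Z_F[gp(\gamma)]=\gamma\quad\text{for } g\in\Gamma,\qquad
\sum_{g\in\Gamma}(gp(\gamma))(gp(\gamma))\tr=M(\gamma).
\]
Take the triples $(gp(\gamma_j),gp(\theta_j^2\gamma_j),\theta_j)$ for all $j$ and
$g$. Property (i) is clear. Applying $\xi\otimes\gamma\mapsto\xi M(\gamma)$ to
\eqref{eq:tensor} gives (ii). In (iii), the $\Q$-linear map
$\gamma\mapsto\langle T,M(\gamma)\rangle$ vanishes successively at
$1,\vartheta^2,\dots,\vartheta^{2D-2}$, hence on $F$. As $M(\sum\zeta_i)$ is
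positive definite, $T=0$.

It remains to make the vectors positive. Choose a linear functional vanishing at
none of them, and use as new coordinates a basis of rational functionals close to
it. Then every vector or its negative is entrywise positive. These changes of
coordinates and signs preserve (i)--(iii).
\end{proof}

Call a system \emph{good} if it is saturated, its matrix is rational, and two
positive coordinates of some column have a ratio generating $F$.

\begin{lemma}\label{lem:good}
There is a good system with $m+O_F(\log m)$ coordinates and columns.
\end{lemma}

\begin{proof}
Start with Lemma~\ref{lem:base}. Add the $4D$ coordinates $y$ of
Lemma~\ref{lem:field}, and extend the forms to
\[
Z_\pi[x]+Z_\pi[e_o]\,Z_F[y]+\Big(\sum x_i\Big)\Big(\sum y_j\Big).
\]
They isolate the same columns. Add all links $(p_j,p_j',\theta_j)$, and add the
link $(e_o,p_j,1)$ whenever $Z_F[p_j]=1$. By Lemmas~\ref{lem:link}
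and~\ref{lem:field}, the matrix is rational and a column has the required ratio.
A copositive $T$ orthogonal to it has zero diagonal on the old coordinates. So $T$
vanishes on the $y$-block by Lemma~\ref{lem:field}(iii). Its remaining diagonal
entries vanish by Lemma~\ref{lem:link}(iii).
\end{proof}

A copositive matrix with zero diagonal is nonnegative. So the matrix of a
saturated system is an interior point as soon as all its entries are positive.
To remove the zero entries we perturb the zeros of one of Hildebrand's matrices
\cite{H}.

In the next lemma indices are taken modulo $5$. Let $\beta\in[5/3,2)$ be
rational, and write $\beta=2\cos\psi$ with $0<\psi<\pi/5$. Let $N_\beta$ be the
circulant matrix with first row $(1,-\cos\psi,\cos2\psi,\cos2\psi,-\cos\psi)$.
Put
\[
S_j=\{j-1,j,j+1\},\qquad g_j(\eps)=e_{j-1}+\beta e_j+(1+\eps)e_{j+1},\qquad
g_j=g_j(0).
\]
The matrix $G(\eps)$ with columns $g_j(\eps)$ is invertible for small $\eps$, as
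$G(0)$ has eigenvalues $\beta+2\cos(2\pi k/5)>0$. Part (i) below is due to
Hildebrand.

\begin{lemma}\label{lem:pentagon}
\begin{enumerate}
\item[(i)] The form $N_\beta$ isolates $\{g_0,\dots,g_4\}$ in $\R^5_{\ge0}$, and
it is positive definite on any two coordinates.
\item[(ii)] For small $\eps>0$ and arbitrary $f_0,\dots,f_4\in\R^5$, there is a
unique symmetric $N$ such that $Ng_j(\eps)=f_j$ on $S_j$ for all $j$. In
particular, a copositive form vanishing at all $g_j(\eps)$ is zero.
\item[(iii)] Let the $f_j=f_j(\eps)$ be analytic at $0$, put
$\omega_{ij}=g_i\tr f_j(0)$, and put
\[
\sigma=\sum_j(\omega_{j,j+2}-\omega_{j+2,j})
-(\beta-1)\sum_j(\omega_{j,j+1}-\omega_{j+1,j}).
\]
Then $N=\kappa\sigma N_\beta/\eps+N'+O(\eps)$, where $\kappa>0$ depends only on
$\beta$, and where $N'[g_j]=\omega_{jj}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Comparing coefficients gives
\[
N_\beta[t]=\Big|\sum_{j=-2}^2(-e^{\mathrm i\psi})^jt_j\Big|^2
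+4\cos\tfrac{5\psi}2\Big(\cos\tfrac\psi2\,(t_{-2}t_1+t_{-1}t_2)
-\cos\tfrac{3\psi}2\,t_{-2}t_2\Big).
\]
Given $t\ge0$, rotate the indices so that $t_2$ is a smallest coordinate. Then
the last bracket is at least $(\cos\frac\psi2-\cos\frac{3\psi}2)t_{-2}t_1\ge0$. So
$N_\beta$ is copositive, and at a zero we have $t_{-2}t_1=0$ and hence $t_2=0$.
Thus every zero is supported in some $S_j$. The same formula shows that $N_\beta$
is positive semidefinite on $S_j$ with kernel $\R g_j$. Finally,
\begin{equation}\label{eq:hild}
N_\beta g_j=(\cos2\psi+\cos3\psi)(e_{j+2}+e_{j-2})
\end{equation}
with a positive factor, and the off-diagonal entries of $N_\beta$ lie in $(-1,1)$.

(ii) Write $Ng_j(\eps)=f_j+\xi_je_{j+2}+\eta_je_{j-2}$ with unknowns
$\xi_j,\eta_j$, and put $c=1+\eps$. The matrix $N$ is symmetric if and only if
$G(\eps)\tr NG(\eps)$ is, that is, if and only if
\begin{align*}
c\xi_j-\eta_{j+1}&=\phi_j:=g_j(\eps)\tr f_{j+1}-g_{j+1}(\eps)\tr f_j,\\
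\beta\xi_j+c\eta_j-\xi_{j+2}-\beta\eta_{j+2}
&=\chi_j:=g_j(\eps)\tr f_{j+2}-g_{j+2}(\eps)\tr f_j.
\end{align*}
Eliminating $\eta$ leaves the circulant system
\[
c^2\xi_{j-1}+\beta\xi_j-\beta c\,\xi_{j+1}-\xi_{j+2}
=\chi_j+c\phi_{j-1}-\beta\phi_{j+1}.
\]
Its eigenvalue at a fifth root of unity $z\ne1$ tends to
$(1-z)(\beta+1+z+z^{-1})\neq0$. Its eigenvalue at $z=1$ is
$\eps(2-\beta+\eps)\ne0$. This proves (ii).

(iii) The right-hand sides of the circulant system sum to $\sigma+O(\eps)$. So
$\xi_j$ and $\eta_j$ are meromorphic in $\eps$ and equal
$\sigma/(5(2-\beta)\eps)+O(1)$. Comparison with \eqref{eq:hild} gives the
expansion of $N$. The value of $N'[g_j]$ follows from
$N[g_j(\eps)]=g_j(\eps)\tr f_j(\eps)$ and $N_\beta[g_j(\eps)]=\eps^2$.
\end{proof}

A \emph{pentagon} is a set of five coordinates outside $Y$, labeled modulo $5$,
together with rational parameters $\beta$ and $\eps$. The $g_j(\eps)$ are its
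\emph{vectors}. From now on a system comes with an ordered list of disjoint
pentagons, initially empty, such that:
\begin{enumerate}
\item[(P1)] Each $Z_\pi$ is positive definite on every set which consists of $Y$
and at most two coordinates of each pentagon.
\item[(P2)] If the support of a column meets a pentagon, then on the last
pentagon it meets, the column is a positive multiple of a vector of that
pentagon.
\end{enumerate}
Each of the next two lemmas appends a pentagon with coordinates $t$. In both
proofs the new forms are $\kappa\sigma N_\beta[t]/\eps+O(1)$ with $\sigma>0$, and
they do not change on the old coordinates which are kept. So, for small $\eps$,
positivity of the diagonal and (P1) persist by Lemma~\ref{lem:pentagon}(i). The
$g_j(\eps)g_j(\eps)\tr$ are linearly independent, so the $t$-block shows that
linear independence persists as well. Property (P2), rationality, and the ratio
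generating $F$ will be evident from the new columns. Thus only isolation and
saturation need proof.

\begin{lemma}\label{lem:replace}
In a good system, let $z\notin Y$ be a coordinate in no pentagon. Replace $z$ by
a pentagon with $\beta=5/3$, and put $\ell=e_{-1}+e_0+2e_1\in\R^5$. Apply the map
\[
L_\eps:(x,x_z)\mapsto\Big(x,\frac{x_z}{\ell\tr g_0(\eps)}\,g_0(\eps)\Big)
\]
to all columns, and add the four columns $(0,g_j(\eps))$ with $j\neq0$. For all
small rational $\eps>0$, these are the columns of a good system.
\end{lemma}

\begin{proof}
Fix $Z=Z_\pi$. Apply Lemma~\ref{lem:pentagon} with
$f_0=Z[e_z](\ell\tr g_0(\eps))\ell$ and $f_j=0$ for $j\ne0$. Here
$\sigma=Z[e_z](\ell\tr g_0)(\beta^2-\beta-1)>0$. For $x\in\R^{X\setminus\{z\}}$
define
\[
W_\eps[x,t]=Z[x]+2(\ell\tr t)Z(e_z,x)+2\mu(t_2+t_3)\sum_ix_i+N[t].
\]
For an old column $b$, the vector $W_\eps L_\eps b$ equals $Zb$ on
$X\setminus\{z\}$ and equals $(Zb)_z\ell$ on $S_0$. So it vanishes on the support
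of $L_\eps b$. The same holds for the added columns because $f_j=0$.

We apply Lemma~\ref{lem:penalty} to $P=\kappa\sigma N_\beta[t]$ and the limit $W'$
of $W_\eps-P/\eps$. The nonnegative zeros of $P$ have $t=sg_j$. By
Lemma~\ref{lem:pentagon}(iii),
\[
W'[x,sg_0]=Z[x+s(\ell\tr g_0)e_z],\qquad
W'[x,sg_j]=Z[x]+2s\,r_j\tr x\quad(j\ne0).
\]
The vectors $r_j$ are entrywise positive once $\mu$ is large, because $S_j$ meets
$\{2,3\}$ for $j\neq0$. Conditions (a) and (b) follow.

For (c), consider the limit $\hat b$ of a new column. At an old coordinate outside
its support, the row of $P$ is zero, and $W'\hat b$ has a positive entry of $Zb$
or of $r_j$. If the $t$-part of $\hat b$ is nonzero, then $P\hat b$ is positive at
the two missing coordinates of the pentagon. If it is zero, the pentagon rows of
$P$ vanish on $\supp\hat b$. In that case $W'\hat b$ equals $(Zb)_z\ell>0$ on
$S_0$ and $\mu\sum b_i>0$ on $\{2,3\}$. So $W_\eps$ isolates the new columns in
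$\Omega_\pi$.

Let $T$ be copositive and orthogonal to the new matrix. Then
$L_\eps\tr TL_\eps$ is copositive and orthogonal to the old one, so it has zero
diagonal. Hence $T_{ii}=0$ for $i\in X\setminus\{z\}$, and $T$ vanishes at all five
vectors $(0,g_j(\eps))$. By Lemma~\ref{lem:pentagon}(ii), the $t$-block of $T$ is
zero.
\end{proof}

Thanks to (P1), there is now room for columns with large support. Let $R_\beta$
be the circulant matrix with first row $(\beta-\frac25,-1,\frac25,\frac25,-1)$.
The entries of $R_\beta(e_{j-1}+\beta'e_j+e_{j+1})$ at $j$, $j\pm1$, $j\pm2$ are,
respectively,
\begin{equation}\label{eq:R}
\beta'\big(\beta-\tfrac25\big)-2,\qquad\beta-\beta',\qquad\tfrac15(2\beta'-3).
\end{equation}
The first and the third are positive for $\beta,\beta'\in[5/3,2)$.

\begin{lemma}\label{lem:cover}
Consider a good system in which $X\setminus Y$ is the union of the pentagons
$V_1,\dots,V_r$. Let $\beta\in[5/3,2)$ be rational, and suppose that $R_\beta g$
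is entrywise positive for every vector $g$ of these pentagons. Let
$p_j\in\Q^X_{\ge0}$ equal $1$ on $Y$ and $2e_{j-1}+e_{j+1}$ on every $V_k$. Add a
pentagon with parameter $\beta$ and the five columns $(p_j,g_j(\eps))$. For all
small rational $\eps>0$, this gives the columns of a good system.
\end{lemma}

\begin{proof}
Let $w_j\in\R^X$ equal $0$ on $Y$ and $\mu_kR_\beta g_j$ on $V_k$. Here $g_j$ is
formed with the new parameter $\beta$, and the numbers $\mu_k>0$ are chosen below.
By \eqref{eq:R}, the vector $R_\beta g_j$ has entries $\nu_0>0$, $0$, $\nu_2>0$ at
$j$, $j\pm1$, $j\pm2$. So $w_j$ vanishes on $\supp p_j$ and is positive elsewhere.

Apply Lemma~\ref{lem:pentagon} with the $f_j$ determined by
$g_i(\eps)\tr f_j=-w_i\tr p_j$. For $j-i=1,-1,2,-2$, the number
$w_i\tr p_j/\sum_k\mu_k$ equals $2\nu_0+\nu_2$, $\nu_0+2\nu_2$, $\nu_2$, $2\nu_2$.
Hence
\[
\omega_{jj}=0,\qquad
\sigma=5\big((\beta-1)\nu_0+(2-\beta)\nu_2\big)\sum_k\mu_k>0.
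\]
For $Z=Z_\pi$ and $\tau=G(\eps)^{-1}t$, define
\[
W_\eps[x,t]=Z\Big[x-\sum_j\tau_jp_j\Big]+2\sum_j\tau_j\,w_j\tr x+N[t].
\]
The matrix $W_\eps$ maps the column $(p_j,g_j(\eps))$ to
$(w_j,Ng_j(\eps)-f_j)$, which vanishes on the support of that column. The
corresponding condition for old columns is inherited from $Z$.

Again put $P=\kappa\sigma N_\beta[t]$, and let $W'$ be the limit of
$W_\eps-P/\eps$. Then
\[
W'[x,sg_j]=Z[x-sp_j]+2s\,w_j\tr x.
\]
By (P1), the form $Z$ is positive definite on $\supp p_j$. This gives condition
(b) of Lemma~\ref{lem:penalty}. By \eqref{eq:border} it also gives (a), provided
that all $\mu_k$ are large.

For the added columns, (c) follows from \eqref{eq:hild} and the positivity of
$w_j$ outside $\supp p_j$. For an old column $b$, it remains to make the $t$-part
of $W'b$ positive. This part is
\[
-\big(G(0)\tr\big)^{-1}\big(Z(p_j,b)\big)_j+\sum_k\mu_kR_\beta(b|_{V_k}).
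\]
The support of $b$ meets a pentagon, since $Z$ is positive definite on $Y$. By
(P2) and the hypothesis, the summand for the last such pentagon is entrywise
positive. So it suffices to choose $\mu_1,\dots,\mu_r$ in this order, each large
enough for all $b$ and $\pi$. Then $W_\eps$ isolates the new columns in
$\Omega_\pi$.

Let $T$ be copositive and orthogonal to the new matrix. Its diagonal vanishes on
$X$, and it is positive semidefinite on the support of $(p_j,g_j(\eps))$. Hence
$T[0,g_j(\eps)]=T[p_j,g_j(\eps)]=0$ for all $j$. By
Lemma~\ref{lem:pentagon}(ii), the $t$-block of $T$ is zero.
\end{proof}

All ingredients for the theorem are now in place.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the system of Lemma~\ref{lem:good}, and let $q$ be the number of its
coordinates outside $Y$. Then $q\ge3$ and $q=O_F(\log m)$. Fix rational numbers
$5/3<\beta_1<\dots<\beta_q<2$. Whenever we create a pentagon, we take its $\eps$
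so small that $R_{\beta_k}$ maps its vectors to positive vectors for all
$\beta_k$ exceeding its own parameter. This is possible by \eqref{eq:R}.

Using Lemma~\ref{lem:replace}, replace the $q$ coordinates by pentagons
$V_1,\dots,V_q$. Then apply Lemma~\ref{lem:cover} $q$ times. In the $k$th
application use $\beta_k$ and, for this application only, shift the labels of
$V_k$ cyclically by one. The shift only permutes the vectors of $V_k$. We obtain
a good system with $m+O_F(\log m)$ columns. Let $A_0$ be its matrix.

We check that any two coordinates lie in the support of a common column. Within
a pentagon all five sets $S_j$ occur. (For $S_0$ in Lemma~\ref{lem:replace}, note
that in a saturated system every coordinate is used by some column.) The columns
$(p_j,g_j(\eps))$ cover all pairs which meet $Y$. They also cover all pairs formed
by a coordinate of their own pentagon and one of an earlier pentagon, because
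$S_{i-1}\cup S_{i+1}$ contains all five labels. Finally, for two of
$V_1,\dots,V_q$, one application covers all pairs of labels with difference in
$\delta+\{0,2,-2\}$, where $\delta$ is the relative shift. The values
$\delta=0,1,-1$ all occur, and they give all differences. So $A_0$ is entrywise
positive. Being the matrix of a saturated system, it is an interior point.

\smallskip

It remains to make the order equal to the cp-rank. Given a large $n$, choose
$m=n-O_F(\log n)$ so that the system has at most $n$ columns. Splitting columns
if necessary, write $A_0=BB\tr$, where $B\ge0$ has exactly $n$ columns. The rows
of $B$ are linearly independent. Suppose that there are fewer than $n$ of them.
The map $v\mapsto(Bv,v\tr v)$ is a submersion outside the row space of $B$, so it
takes a rational value at some entrywise positive $v$ outside that space. Append
$v$ as a new row, and repeat. We end with a nonsingular $n\times n$ matrix
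$\tilde B\ge0$ such that $A=\tilde B\tilde B\tr$ is rational. This matrix has
cp-rank $n$ and contains $A_0$ as a principal submatrix.

Let $T$ be copositive with $\langle T,A\rangle=0$. Each appended coordinate lies
in the support of all columns of $\tilde B$. By Lemma~\ref{lem:facts} the
corresponding row of $T\tilde B$, and hence of $T$, is zero. The remaining block
of $T$ is copositive and orthogonal to $A_0$, so it is zero too. Thus $A$ is an
interior point of $\CP_n$, and after scaling it is integral.

A cp-factorization of $A$ restricts to one of a positive multiple of $A_0$,
without getting longer. If its length is less than
$\binom m2=n^2/2-O_F(n\log n)$, then by Lemma~\ref{lem:short} one of its vectors
has two positive coordinates whose ratio generates $F$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDS} A.~Berman, M.~D\"ur, N.~Shaked-Monderer, \emph{Open problems in the
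theory of completely positive and copositive matrices}, Electron. J. Linear
Algebra 29 (2015), 46--58.

\bibitem{BSM} A.~Berman, N.~Shaked-Monderer, \emph{Completely positive matrices:
real, rational, and integral}, Acta Math. Vietnam. 43 (2018), 629--639.

\bibitem{BSU} I.M.~Bomze, W.~Schachinger, R.~Ullrich, \emph{New lower bounds and
asymptotics for the cp-rank}, SIAM J. Matrix Anal. Appl. 36 (2015), 20--37.

\bibitem{CKMSW} D.~Chistikov, S.~Kiefer, I.~Maru\v{s}i\'c, M.~Shirmohammadi,
J.~Worrell, \emph{Nonnegative matrix factorization requires irrationality},
arXiv:1605.06848.

\bibitem{CR} J.E.~Cohen, U.G.~Rothblum, \emph{Nonnegative ranks, decompositions,
and factorizations of nonnegative matrices}, Linear Algebra Appl. 190 (1993),
149--168.

\bibitem{DSV} M.~Dutour Sikiri\'c, A.~Sch\"urmann, F.~Vallentin, \emph{Rational
factorizations of completely positive matrices}, Linear Algebra Appl. 523 (2017),
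46--51.

\bibitem{H} R.~Hildebrand, \emph{The extreme rays of the $5\times5$ copositive
cone}, Linear Algebra Appl. 437 (2012), 1538--1547.

\bibitem{KM} J.~K\"orner, K.~Marton, \emph{New bounds for perfect hashing via
information theory}, European J. Combin. 9 (1988), 523--530.

\bibitem{LS} T.~Laffey, H.~\v{S}migoc, \emph{Integer completely positive matrices
of order two}, arXiv:1802.04129.

\bibitem{Lavi} Y.~Lavi, \emph{A linear gap for the maximal cp-rank},
arXiv:2610.02289.

\bibitem{MS} T.S.~Motzkin, E.G.~Straus, \emph{Maxima for graphs and a new proof of
a theorem of Tur\'an}, Canad. J. Math. 17 (1965), 533--540.

\bibitem{Sh1} Y.~Shitov, \emph{The nonnegative rank of a matrix: hard problems,
easy solutions}, SIAM Rev. 59 (2017), 794--800.

\bibitem{Sh2} Y.~Shitov, \emph{A universality theorem for nonnegative matrix
factorizations}, arXiv:1606.09068.

\bibitem{WY} H.~Wang, M.~Yuan, \emph{Structure and exact certification of
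nonnegative tensor decompositions}, arXiv:2610.32787.

\end{thebibliography}

\end{document}
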